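# A Short Proof of the Sampling Bound for Schrödinger Bridges

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Schrödinger bridge can be sampled approximately by solving entropic optimal transport between two samples of size $n$ and running a Brownian bridge between a pair drawn from the solution. Stromme (2023a) bounded the relative entropy error of this sampler by the bias of the empirical transport cost, and deduced an $n^{-1/2}$ rate from a theorem of Mena and Niles-Weed (2019). We give simpler proofs of both statements. The first follows in three lines by inserting the mean of the empirical plan into the population problem. For the second, we replace empirical process theory by Hölder's inequality and the variance of a sample mean. This argument needs only finitely many moments, and lowers the power of the regularization parameter from $\lceil 5d/4\rceil+3$ to $d/2+1$.

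## 1 INTRODUCTION

Interpolating between two distributions known only through samples is a basic task in generative modeling and trajectory reconstruction. Entropic optimal transport (OT) gives a computable way to do so (Cuturi, 2013). For probability measures $\mu,\nu$ on $\mathbb R^d$, the cost $c(x,y):=\|x-y\|^2$ and a parameter $\eta>0$, the problem is

$$S_\star:=\min_{\pi\in\Pi(\mu,\nu)}\ \int c\,\mathrm d\pi+\frac1\eta\,\mathrm{KL}(\pi\,\|\,\mu\otimes\nu),\tag{1.1}$$

where $\Pi(\mu,\nu)$ is the set of couplings. Running a Brownian bridge between a pair drawn from the minimizer $\pi_\star$ produces the Schrödinger bridge $D_\star$.

### 1.1 The Plug-in Sampler

Now solve (1.1) between the empirical measures of $n$ fresh points from each marginal. This gives a random value $\hat S_n$ and a random path, whose unconditional law we call $\hat D_n$. The main theorem of Stromme (2023a, Theorem 5) is

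$$\mathrm{KL}(\hat D_n\,\|\,D_\star)\leqslant\eta\,\mathbb E[\hat S_n-S_\star].\tag{1.2}$$

Corollary 6 of that paper converts it into an $n^{-1/2}$ rate for sub-Gaussian marginals.

The original proof of (1.2) first derives a formula for the endpoint density of $\hat D_n$ as a sum of conditional expectations. It then applies Jensen's inequality twice, undoes the conditioning, and expands in the empirical and population dual potentials. The marginal constraints and both duality formulas reduce the result to the bias.

The bias estimate behind the rate takes much more work. Mena and Niles-Weed (2019) bound high-order derivatives of the potentials, estimate covering numbers of a class of smooth functions, apply chaining, and control a random sub-Gaussian constant.

### 1.2 Contributions

We prove (1.2) without computing the endpoint density and without empirical potentials. The endpoint law of $\hat D_n$ is the mean of the empirical plan, so it is feasible for (1.1). By convexity, its objective value is at most $\mathbb E\hat S_n$. The excess objective value of any feasible plan is $1/\eta$ times its relative entropy with respect to $\pi_\star$, and (1.2) follows.

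We then prove the rate directly, without quoting any sample complexity result. For $\sigma^2$-sub-Gaussian marginals we obtain, up to a constant depending only on $d$,

$$\mathrm{KL}(\hat D_n\,\|\,D_\star)\lesssim\frac{\sigma^2\eta\,(1+\sigma\sqrt\eta)^d}{\sqrt n}.$$

No potential is differentiated, and no uniform deviation bound is needed. The only facts about transport that we quote are the classical descriptions of $\pi_\star$ and $D_\star$ in Section 2, which the original proof also uses.

### 1.3 Related Work

The relation between excess objective value and relative entropy is the Pythagorean identity of Csiszár (1975). Averaged plans are familiar from minibatch OT (Fatras et al., 2021; Boïté et al., 2026), and Chen and Levine (2026) show that the averaged entropic plan converges to $\pi_\star$ in Wasserstein distance. We claim no novelty for these ingredients. Werenski et al. (2023) use the averaged plan for map estimation. Leung et al. (2026) bound the Hellinger error of a density estimator by the bias, using both pairs of potentials.

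Our bias estimate begins by linearizing the empirical dual problem at the population potentials. This idea comes from Rigollet and Stromme (2022) and Stromme (2023b). The closest arguments to ours are those of Stromme (2023b) and González-Sanz et al. (2026, Proposition 3.1 and Lemma 3.6), which control the density of $\pi_\star$ through the inverse masses of small balls. They assume a bounded Lipschitz cost, and so do not cover sub-Gaussian marginals. Leung et al. (2026) obtain a better power of $\eta$ than ours for compact supports and $d>4$. Their extension to sub-Gaussian marginals is by truncation and loses logarithmic factors in $n$.

Our additions are Lemmas 8 and 9, which handle unbounded marginals without truncation. The four-point identity used in Lemma 9 is the simplest case of the cyclical invariance studied by Bernton et al. (2022).

## 2 PRELIMINARIES

### 2.1 Notation and Definitions

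We write $P(h):=\int h\,\mathrm dP$, and $a\lesssim b$ when $a\leqslant C_d\,b$ with $C_d$ depending only on $d$. The law of $X$ is $\sigma^2$-sub-Gaussian if $\mathbb E e^{\langle v,X-\mathbb EX\rangle}\leqslant e^{\sigma^2\|v\|^2/2}$ for all $v\in\mathbb R^d$.

The points $x_1,\dots,x_n\sim\mu$ and $y_1,\dots,y_n\sim\nu$ are independent, with empirical measures $\hat\mu$ and $\hat\nu$. Problem (1.1) for $(\hat\mu,\hat\nu)$ has value $\hat S_n$ and minimizer $\hat\pi$. The mean of a random measure $P$ is defined by $(\mathbb EP)(A):=\mathbb E[P(A)]$. Each pair $(x_i,y_j)$ has law $\mu\otimes\nu$, so

$$\mathbb E[\hat\mu\otimes\hat\nu]=\mu\otimes\nu.\tag{2.1}$$

**Proposition 1** (Joint convexity). *Random probability measures $P,Q$ satisfy $\mathrm{KL}(\mathbb EP\,\|\,\mathbb EQ)\leqslant\mathbb E\,\mathrm{KL}(P\,\|\,Q)$.*

This standard fact holds because $\mathrm{KL}(P\,\|\,Q)$ is the supremum, over bounded measurable $h$, of the expressions $P(h)-Q(e^h)+1$, each of which is affine in $(P,Q)$.

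### 2.2 Duality for Entropic Optimal Transport

For the following classical result, see Csiszár (1975) and Nutz (2021).

**Proposition 2** (Form of the optimal plan). *If $\mu,\nu$ have finite second moments, then (1.1) has a unique minimizer. There are real-valued $f_\star\in L^1(\mu)$ and $g_\star\in L^1(\nu)$ such that*

$$p_\star(x,y):=\frac{\mathrm d\pi_\star}{\mathrm d(\mu\otimes\nu)}(x,y)=e^{\eta(f_\star(x)+g_\star(y)-c(x,y))}.\tag{2.2}$$

Substituting (2.2) into (1.1) gives $S_\star=\mu(f_\star)+\nu(g_\star)$. Since $\pi_\star$ is a coupling, $\nu(p_\star(x,\cdot))=1$ for $\mu$-a.e. $x$, and $\mu(p_\star(\cdot,y))=1$ for $\nu$-a.e. $y$.

### 2.3 Background on the Schrödinger Bridge

Let $R$ be the path measure of Brownian motion on $[0,1]$ with variance $1/(2\eta)$ per unit time, started from Lebesgue measure. Let $R^{xy}$ be its bridge from $x$ to $y$. The Schrödinger bridge $D_\star$ minimizes $\mathrm{KL}(D\,\|\,R)$ among path laws with marginals $\mu$ and $\nu$ at times $0$ and $1$.

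**Proposition 3** (Léonard, 2014, Section 2). *If $\mu,\nu$ have finite second moments and finite entropy with respect to Lebesgue measure, then $D_\star=\int R^{xy}\,\mathrm d\pi_\star(x,y)$.*

Consequently, every probability measure $\pi$ on $\mathbb R^d\times\mathbb R^d$ satisfies

$$\mathrm{KL}\Big(\int R^{xy}\,\mathrm d\pi(x,y)\,\Big\|\,D_\star\Big)=\mathrm{KL}(\pi\,\|\,\pi_\star).\tag{2.3}$$

Indeed, if $\pi$ has density $h$ with respect to $\pi_\star$, then the density on paths is $\omega\mapsto h(\omega(0),\omega(1))$. If it has no density, both sides are infinite.

### 2.4 Assumptions

As in Stromme (2023a), $\mu$ and $\nu$ always satisfy the hypotheses of Proposition 3. Finite entropy is used only through that proposition.

## 3 MAIN RESULTS

### 3.1 The Sampling Error Is at Most the Bias

**Definition 4** (Plug-in sampler). *Draw the two samples, then a pair $(x,y)\sim\hat\pi$, then a path from $R^{xy}$. The law of this path, averaged over all three stages, is $\hat D_n$.*

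**Theorem 5** (Stromme, 2023a). *For every $n\geqslant1$ and $\eta>0$,*

$$\mathrm{KL}(\hat D_n\,\|\,D_\star)\leqslant\eta\,\mathbb E[\hat S_n-S_\star].$$

### 3.2 The Rate of Convergence

**Theorem 6.** *Suppose that $\mathbb E\|Z-\mathbb EZ\|^{4d+4}\leqslant M^{4d+4}$ both for $Z\sim\mu$ and for $Z\sim\nu$. Then, for every $n\geqslant1$ and $\eta>0$,*

$$\mathbb E[\hat S_n-S_\star]\lesssim\frac{M^2(1+M\sqrt\eta)^d}{\sqrt n}.$$

For $\sigma^2$-sub-Gaussian laws one can take $M\lesssim\sigma$, so the two theorems give the rate.

**Corollary 7.** *Let $\mu,\nu$ be $\sigma^2$-sub-Gaussian, and put $\tau:=\sigma\sqrt\eta$ and $m:=\lceil5d/2\rceil+6$. Then*

$$\mathrm{KL}(\hat D_n\,\|\,D_\star)\lesssim\frac{\tau^2(1+\tau)^d}{\sqrt n}\lesssim\frac{1+\tau^m}{\sqrt n}.$$

*Comparison with the published constant.* Corollary 6 of Stromme (2023a) has the numerator $1+\sigma^m\eta^{\lceil5d/4\rceil+3}$, inherited from Mena and Niles-Weed (2019, Corollary 1). This equals $1+\tau^m$ when $d\equiv0,3\pmod 4$, and $1+\sqrt\eta\,\tau^m$ otherwise. Corollary 7 therefore implies the published bound for all $\eta$ in the first case, and for $\eta\geqslant1$ in the second.

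In the second case, the extra $\sqrt\eta$ comes from rounding an exponent and has to be dropped for small $\eta$. To see this, take $\mu=\nu=N(0,\sigma^2I)$ and $n=1$, so that the sampler's endpoint law is $\mu\otimes\nu$. The Gaussian coupling with correlation $1/2$ in each coordinate gives $\eta S_\star\leqslant d\tau^2+\frac d2\ln\frac43$. By (2.3) and (4.1) below,

$$\mathrm{KL}(\hat D_1\,\|\,D_\star)=2d\tau^2-\eta S_\star\geqslant d\tau^2-\tfrac d2\ln\tfrac43.$$

For large fixed $\tau$ and $\eta\to0$, this exceeds $C_d(1+\sqrt\eta\,\tau^m)$. The correct form is thus $1+\tau^m$, which is also what rescaling Theorem 2 of Mena and Niles-Weed (2019) gives.

## 4 PROOF OF THEOREM 5

Let $\pi\in\Pi(\mu,\nu)$. By (2.2), $p_\star$ is positive and $\ln p_\star$ is $\pi$-integrable, with integral $\eta(S_\star-\pi(c))$. This gives the Pythagorean identity

$$\mathrm{KL}(\pi\,\|\,\pi_\star)=\mathrm{KL}(\pi\,\|\,\mu\otimes\nu)+\eta\,\pi(c)-\eta S_\star.\tag{4.1}$$

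The mean plan $\bar\pi:=\mathbb E\hat\pi$ has marginals $\mathbb E\hat\mu=\mu$ and $\mathbb E\hat\nu=\nu$, and $\hat D_n=\int R^{xy}\,\mathrm d\bar\pi(x,y)$ by definition. Hence

$$\begin{aligned}
\mathrm{KL}(\hat D_n\,\|\,D_\star)
&=\mathrm{KL}(\bar\pi\,\|\,\mu\otimes\nu)+\eta\,\bar\pi(c)-\eta S_\star&&\text{by (2.3) and (4.1)}\\
&\leqslant\mathbb E\big[\mathrm{KL}(\hat\pi\,\|\,\hat\mu\otimes\hat\nu)+\eta\,\hat\pi(c)\big]-\eta S_\star&&\text{by (2.1) and convexity}\\
&=\eta\,\mathbb E[\hat S_n-S_\star].&&\square
\end{aligned}$$

## 5 PROOF OF THEOREM 6

Translating $\mu$ by a vector $a$ adds $\|a\|^2+2\langle a,\int x\,\mathrm d\mu-\int y\,\mathrm d\nu\rangle$ to both $S_\star$ and $\mathbb E\hat S_n$. The bias is therefore unchanged by translating $\mu$, and likewise $\nu$. Dilating both marginals by $\sqrt\eta$ replaces $(\eta,M)$ by $(1,M\sqrt\eta)$ and multiplies both values by $\eta$. So we may assume throughout this section that **$\mu,\nu$ are centered and $\eta=1$**.

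By Proposition 2, $\hat\pi$ has density $\hat p(x,y)=e^{\hat f(x)+\hat g(y)-c(x,y)}$ with respect to $\hat\mu\otimes\hat\nu$. We fix the additive constant by requiring $\hat\mu(\hat f)=\hat\nu(\hat g)=\hat S_n/2$. The proof uses two deterministic estimates, each of which also holds with the marginals exchanged.

**Lemma 8.** *For every pair of samples, $\|\hat f\|_{L^4(\hat\mu)}\leqslant2\|c\|_{L^4(\hat\mu\otimes\hat\nu)}$.*

**Lemma 9.** *The function $s(x):=\|p_\star(x,\cdot)\|_{L^2(\nu)}$ satisfies $\|s\|_{L^{4/3}(\mu)}\lesssim(1+M)^d$.*

We first deduce the theorem. Since $\ln t\leqslant t-1$, we have $p_\star\ln(\hat p/p_\star)\leqslant\hat p-p_\star$ at every pair $(x_i,y_j)$. This rearranges to

$$\hat f+\hat g\leqslant(1-p_\star)(\hat f+\hat g)+\big[p_\star(f_\star+g_\star)+\hat p-p_\star\big].$$

Integrate against $\hat\mu\otimes\hat\nu$ and take expectations. The left side becomes $\mathbb E\hat S_n$. By (2.1), the bracket becomes $\pi_\star(f_\star+g_\star)+1-1=S_\star$. Thus

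$$\mathbb E[\hat S_n-S_\star]\leqslant\mathbb E\,\hat\mu(|u\hat f|)+\mathbb E\,\hat\nu(|v\hat g|),\tag{5.1}$$

where

$$u(x):=1-\frac1n\sum_{j=1}^np_\star(x,y_j),\qquad v(y):=1-\frac1n\sum_{i=1}^np_\star(x_i,y).$$

For $\mu$-a.e. $x$, the variable $u(x)$ is an average of $n$ centered iid terms, so $\mathbb E[u(x)^2]\leqslant s(x)^2/n$. The function $u$ is independent of $\hat\mu$, so Jensen's inequality gives

$$\mathbb E\,\hat\mu(|u|^{4/3})=\int\mathbb E|u(x)|^{4/3}\,\mathrm d\mu(x)\leqslant n^{-2/3}\mu(s^{4/3}).$$

By Hölder's inequality, Lemma 8 and (2.1),

$$\mathbb E\,\hat\mu(|u\hat f|)\leqslant\big(\mathbb E\,\hat\mu(|u|^{4/3})\big)^{3/4}\big(\mathbb E\,\hat\mu(\hat f^4)\big)^{1/4}\leqslant\frac{2\,\|s\|_{L^{4/3}(\mu)}\,\|c\|_{L^4(\mu\otimes\nu)}}{\sqrt n}.$$

Since $4d+4\geqslant8$, we have $\|c\|_{L^4(\mu\otimes\nu)}\leqslant4M^2$. By Lemma 9, the first term of (5.1) is therefore $\lesssim M^2(1+M)^d/\sqrt n$. The second term is symmetric, and Theorem 6 follows. It remains to prove the lemmas.

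*Proof of Lemma 8.* Put $C:=\|c\|_{L^4(\hat\mu\otimes\hat\nu)}$, and let $x,x'$ be points of the first sample. Using $\ln t\leqslant t-1$ again,

$$\int\hat p(x,y)\ln\frac{\hat p(x',y)}{\hat p(x,y)}\,\mathrm d\hat\nu(y)\leqslant1-1=0.$$

The logarithm equals $\hat f(x')-\hat f(x)-c(x',y)+c(x,y)$. Since $c\geqslant0$ and $\hat p(x,\cdot)\,\hat\nu$ is a probability measure,

$$\hat f(x')-\hat f(x)\leqslant\int c(x',y)\,\hat p(x,y)\,\mathrm d\hat\nu(y).$$

Take the fourth power of the positive part, apply Jensen's inequality, and integrate in $x$ and $x'$. Because $\hat\mu(\hat p(\cdot,y))=1$, the result is

$$\iint\big(\hat f(x')-\hat f(x)\big)_+^4\,\mathrm d\hat\mu(x)\,\mathrm d\hat\mu(x')\leqslant C^4.$$

By symmetry, dropping the positive part doubles the integral. Jensen's inequality then gives $\|\hat f-\hat\mu(\hat f)\|_{L^4(\hat\mu)}\leqslant2^{1/4}C$. Finally, the product coupling is feasible, so $0\leqslant\hat\mu(\hat f)=\hat S_n/2\leqslant C/2$. The lemma follows from $2^{1/4}+1/2<2$. $\square$

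*Proof of Lemma 9.* The potentials in (2.2) cancel from the cross ratio of $p_\star$, which gives the four-point identity

$$p_\star(x,y)\,p_\star(x',y')=e^{2\langle x-x',\,y-y'\rangle}\,p_\star(x,y')\,p_\star(x',y).\tag{5.2}$$

Partition $\mathbb R^d$ into the integer translates of $[0,1)^d$. Let $A$ range over the cubes with $\mu(A)>0$ and $B$ over those with $\nu(B)>0$, so that $\pi_\star(A\times B)>0$. Write $\pi_\star(B\,|\,x):=\int_Bp_\star(x,y)\,\mathrm d\nu(y)$.

When $x,x'\in A$ and $y,y'\in B$, the exponential in (5.2) is at most $e^{2d}$. Integrate (5.2) over $(x',y')\in A\times B$ against $\mu\otimes\nu$, and use $\int_Ap_\star(x',y)\,\mathrm d\mu(x')\leqslant1$. For almost every $(x,y)\in A\times B$, this gives

$$p_\star(x,y)\leqslant e^{2d}\,\frac{\pi_\star(B\,|\,x)}{\pi_\star(A\times B)}.$$

Multiply by $p_\star(x,y)$, integrate over $y\in B$, and sum over $B$. For almost every $x\in A$,

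$$s(x)\leqslant e^d\bigg(\sum_B\frac{\pi_\star(B\,|\,x)^2}{\pi_\star(A\times B)}\bigg)^{1/2}\leqslant e^d\sum_B\frac{\pi_\star(B\,|\,x)}{\pi_\star(A\times B)^{1/2}}.$$

The weights $\pi_\star(B\,|\,x)$ sum to one, so Jensen's inequality yields

$$\mu(s^{4/3})\lesssim\sum_{A,B}\frac{\int_A\pi_\star(B\,|\,x)\,\mathrm d\mu(x)}{\pi_\star(A\times B)^{2/3}}=\sum_{A,B}\pi_\star(A\times B)^{1/3}.\tag{5.3}$$

The last sum is bounded by a standard moment estimate. Put $L:=1+M$, and for $k\in\mathbb Z^{2d}$ let

$$a_k:=\pi_\star\big(k+[0,1)^{2d}\big),\qquad w_k:=(1+\|k\|/L)^{2d+2}.$$

Since $L\geqslant1$, the function $1+\|z\|/L$ varies by at most a dimensional factor on each unit cube. Comparing sums with integrals gives

$$\sum_kw_k^{-1}\lesssim L^{2d},\qquad\sum_ka_kw_k^2\lesssim\int(1+\|z\|/L)^{4d+4}\,\mathrm d\pi_\star(z)\lesssim1,$$

where the last step uses the moment assumption on the two marginals of $\pi_\star$. By Hölder's inequality,

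$$\sum_ka_k^{1/3}\leqslant\Big(\sum_ka_kw_k^2\Big)^{1/3}\Big(\sum_kw_k^{-1}\Big)^{2/3}\lesssim L^{4d/3}.$$

Together with (5.3), this gives $\|s\|_{L^{4/3}(\mu)}\lesssim L^d$. $\square$

## 6 CONCLUSION

The error of the plug-in sampler is exactly $\eta$ times the suboptimality of the mean empirical plan, and convexity bounds that suboptimality by the bias. The bias is in turn controlled by how far the population density is from satisfying the empirical marginal constraints.

Section 4 uses the sampling scheme only through (2.1). Theorem 5 therefore also holds for unequal sample sizes, and for dependent points within each sample, provided the two samples are independent of each other. If the solver returns a coupling of $\hat\mu$ and $\hat\nu$ whose objective value is within $\delta$ of optimal, the same proof adds only $\eta\delta$ to the bound. We have not optimized the number of moments or the power of $\eta$ in Theorem 6.

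## References

Bernton, E., Ghosal, P., and Nutz, M. (2022). Entropic optimal transport: geometry and large deviations. *Duke Mathematical Journal*, 171(16).

Boïté, S., Delon, J., and Nadjahi, K. (2026). Expected batch optimal transport plans and consequences for flow matching. arXiv:2605.12174.

Chen, P. and Levine, S. (2026). Scaling online optimal transport minibatches for flow matching. arXiv:2610.18838.

Csiszár, I. (1975). I-divergence geometry of probability distributions and minimization problems. *The Annals of Probability*, 3(1):146–158.

Cuturi, M. (2013). Sinkhorn distances: lightspeed computation of optimal transport. *Advances in Neural Information Processing Systems*, 26.

Fatras, K., Zine, Y., Majewski, S., Flamary, R., Gribonval, R., and Courty, N. (2021). Minibatch optimal transport distances; analysis and applications. arXiv:2101.01792.

González-Sanz, A., Nutz, M., and Stromme, A. J. (2026). Finite-sample bounds for regularized optimal transport. arXiv:2606.25947.

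Léonard, C. (2014). A survey of the Schrödinger problem and some of its connections with optimal transport. *Discrete and Continuous Dynamical Systems A*, 34(4):1533–1574.

Leung, P. K., Okada, R., and Wong, S. L.-H. (2026). Minimax estimation in entropic optimal transport. arXiv:2612.36049.

Mena, G. and Niles-Weed, J. (2019). Statistical bounds for entropic optimal transport: sample complexity and the central limit theorem. *Advances in Neural Information Processing Systems*, 32.

Nutz, M. (2021). *Introduction to Entropic Optimal Transport*. Lecture notes, Columbia University.

Rigollet, P. and Stromme, A. J. (2022). On the sample complexity of entropic optimal transport. arXiv:2206.13472.

Stromme, A. J. (2023a). Sampling from a Schrödinger bridge. *Proceedings of AISTATS*, PMLR 206:4058–4067.

Stromme, A. J. (2023b). Minimum intrinsic dimension scaling for entropic optimal transport. arXiv:2306.03398.

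Werenski, M., Murphy, J. M., and Aeron, S. (2023). Estimation of entropy-regularized optimal transport maps between non-compactly supported measures. arXiv:2311.11934.
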